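# Online Portfolio Selection with Hidden Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online portfolio selection when market impact is adversarial and is never announced, so that the investor learns about it only from the prices at which its own orders are filled. The benchmark is the best constant rebalanced portfolio of $n$ assets, net of the costs it would have paid. For convex per-asset costs, we prove an exponential gap between observing one price per order and observing two. If each order is executed in two fills, regret $O(n\log T)$ is attainable, as in a market without costs. This bound extends to costs that depend on the investor's wealth, and to cross-impact when marginal prices are reported. If each order returns only its average price, the minimax regret is $T^{1-\Theta(1/n)}$. In particular, no algorithm has regret $\mathrm{poly}(n)\,T^{1-a}$ for a constant $a>0$, whatever its running time. Bandit convex optimization admits such bounds even with switching costs. Our lower bound holds with known returns and arbitrarily small nonnegative costs. It is caused by compounding, which makes each order of the benchmark depend on a bill that only the benchmark has seen.

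## 1 Introduction

Universal portfolios compete with the best constant rebalanced portfolio on every sequence of returns [Cover, 1991], and they continue to do so under fixed commissions [Blum and Kalai, 1997]. For a large fund, market impact matters more than commissions, and it varies over time and has no agreed functional form. Brown and Zhang therefore let an adversary choose the cost function in each round. They obtain $O(n\log T)$ regret for per-asset costs that increase with trade size. Their algorithm divides each order into arbitrarily small pieces and sees the price of every piece. Their $O(\sqrt T)$ algorithm for general costs is shown the entire cost function.

Unlike a commission schedule, an impact function is not published. A fund knows what its own orders cost, but the benchmark would have placed different orders, often with a different amount of money. We ask how much the fund must observe in order to remain universal. Experience with convex bandit problems suggests that the average price of each order should be enough for regret $\mathrm{poly}(n)\,T^{2/3}$. We show that this is false: the correct rate is of the same kind as for an unstructured Lipschitz objective. One additional price per order restores logarithmic regret.

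### 1.1 Our Contributions

**Logarithmic regret from two fills.** We give an algorithm with regret $O(n\log T)$ that uses only its bill and the marginal prices at its own order (Theorem 1). It allows convex costs that couple the assets, as well as costs that depend on the dollar size of the order. For per-asset costs, two fills per order supply all the information it needs. Like Cover's algorithm in its original form, it takes time exponential in $n$.

**A curse of dimensionality for one fill.** Our main result is that every algorithm which sees only the average price of each order has regret at least $T^{1-8/(n-7)}/\mathrm{poly}(n,\log T)$, up to an additive constant (Theorem 2). The costs are convex, nonnegative and per-asset, so they satisfy the monotonicity assumption of Brown and Zhang. The algorithm may change its portfolio in every round and use unlimited computation.

**The minimax rate.** A standard discretization attains regret $\tilde O(T^{1-1/(n+3)})$ from the total bill alone (Theorem 3). The optimal exponent for one fill is therefore $1-\Theta(1/n)$.

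### 1.2 Related Work

**Portfolios with observable costs.** Blum and Kalai [1997] observed that a fund divided among many accounts can net their trades. Brown and Zhang extend this to time-varying impact by a round-robin schedule, which amounts to the serial cost sharing of Moulin and Shenker [1992]. Their guarantees treat cost per unit of wealth as independent of wealth, although the model of Almgren et al. [2005] used in their experiments depends on it. Our algorithm keeps the accounts of Blum and Kalai and charges them marginal prices.

**Bandit feedback.** One function value per round suffices for regret $\tilde O(\mathrm{poly}(n)\sqrt T)$ on convex losses [Bubeck et al., 2017]. With switching costs, batching gives exponent $2/3$ [Arora et al., 2012], and this is optimal for finitely many arms [Dekel et al., 2014]. For strongly convex losses, a second function value improves the rate from $\sqrt T$ to $\log T$ [Agarwal et al., 2010, Shamir, 2013]. None of these exponents depends on the dimension. Such dependence is familiar for Lipschitz losses without convexity, where discretization is the standard method [Kleinberg, 2004].

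**Partial observation in trading.** Ito et al. [2018] study portfolios when only the returns of held assets are seen. Neuman and Zhang [2023] learn a fixed linear impact model, and Maran and Restelli [2026] study order-book feedback in market making. We know of no earlier regret bounds for universal portfolios with unobserved adversarial costs.

**Techniques.** Our lower bound uses shadow prices [Jouini and Kallal, 1995] and additive secret sharing. It hides a direction in the phase of a Gaussian projection, as in Bruna et al. [2021] and Song et al. [2021]. Those works reveal the Gaussian vector and obtain computational hardness. Here most of the vector stays unobserved, and the hardness is unconditional.

### 1.3 Notation

The $\ell_1$ norm is $\|\cdot\|$, and $\operatorname{dist}$ is Euclidean distance. We write $\otimes$ for the coordinatewise product, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_i$ for the $i$-th basis vector. In proofs, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

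## 2 Setting

There are $n$ risky assets and a cash account with return $1$. A portfolio is a vector of risky weights in $\mathcal X=\{\mathbf x\in\mathbb R^n_+:\|\mathbf x\|\le1\}$. Since the bill is unknown when an order is placed, we debit it from cash afterwards, following Boyd et al. [2017]. Cash may be overdrawn by the current bill.

The investor starts with wealth $W_0=1$ and risky holdings $\mathbf h_1=\mathbf 0$. In round $t$ it chooses $\mathbf x_t\in\mathcal X$, submits the order $\mathbf o_t=W_{t-1}\mathbf x_t-\mathbf h_t$, and pays a bill $B_t$. It then observes the returns $\mathbf r_t$. With $\Gamma_t(\mathbf x)=1+(\mathbf r_t-\mathbf 1)^\top\mathbf x$,

$$W_t=W_{t-1}\Gamma_t(\mathbf x_t)-B_t,\qquad \mathbf h_{t+1}=W_{t-1}\,\mathbf r_t\otimes\mathbf x_t. \tag{1}$$

The bill is determined by a cost function $c_t$ in one of two ways, and the investor knows which.

- *Relative costs:* $B_t=W_{t-1}c_t(\mathbf v_t)$, where $\mathbf v_t=\mathbf o_t/W_{t-1}$.
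- *Dollar costs:* $B_t=c_t(\mathbf v_t)$, where $\mathbf v_t=\mathbf o_t$.

**Assumption 1.** *Returns lie in $[1/R,R]^n$ for some $R>1$. Each $c_t:\mathbb R^n\to\mathbb R_+$ is convex and $C$-Lipschitz with $c_t(\mathbf 0)=0$, where $0<C\le1/(12R)$.*

Note that $\Gamma_t(\mathbf x)\ge\max\{1/R,\mathbf r_t^\top\mathbf x\}$ and $0\le B_t\le C\|\mathbf o_t\|$. By induction, every strategy satisfies

$$\|\mathbf h_t\|\le\tfrac43W_{t-1},\qquad\|\mathbf o_t\|\le3W_{t-1},\qquad\tfrac34\Gamma_t(\mathbf x_t)\le W_t/W_{t-1}\le\Gamma_t(\mathbf x_t). \tag{2}$$

Costs are *separable* if $c_t(\mathbf v)=\sum_jc_{t,j}(v_j)$. We consider three kinds of feedback, each delivered after the order is fixed.

- *One fill* (separable costs): the value $c_{t,j}(v_{t,j})$ for each asset $j$. Equivalently, the investor sees each average execution price.
- *Two fills* (separable costs): these values and also $c_{t,j}((1-\lambda)v_{t,j})$, for a chosen $\lambda\in(0,1)$.
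- *Marginal prices:* the value and a subgradient of $c_t$ at $\mathbf v_t$.

The market $(\mathbf r_t,c_t)_{t\le T}$ is fixed in advance, and $T\ge2$. Let $W_T(\mathbf x)$ be the final wealth of an investor who chooses $\mathbf x$ in every round and pays its own bills. The regret is

$$\mathrm{Reg}(T)=\max_{\mathbf x\in\mathcal X}\log W_T(\mathbf x)-\log W_T.$$

## 3 Logarithmic Regret from Two Fills

Our algorithm keeps a virtual account for each of $N$ experts and submits the average of their orders. Each account pays the fund's marginal prices $\mathbf g_t$. These charges average to at least the true bill, and the surplus is refunded.

With marginal-price feedback, $\mathbf g_t$ is the reported subgradient. With two fills, we take $\lambda=1/(24T)$ and let $g_{t,j}$ be the slope between the two observed points, or $0$ if $v_{t,j}=0$.

**Algorithm 1** Universal Portfolios with Marginal Pricing (UP-MP)

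> **Input:** experts $s\in[N]$, announcing $\mathbf x_{s,t}\in\mathcal X$ in each round
>
> Give each account wealth $U_{s,0}=1$ and holdings $\mathbf h_{s,1}=\mathbf 0$
>
> **for** $t=1$ to $T$ **do**
> 1. Let $\mathbf o_{s,t}=U_{s,t-1}\mathbf x_{s,t}-\mathbf h_{s,t}$, and submit $\mathbf o_t=\frac1N\sum_s\mathbf o_{s,t}$
> 2. Obtain $\mathbf g_t$, and set $\kappa_t=\mathbf g_t^\top\mathbf v_t-c_t(\mathbf v_t)$
> 3. Charge account $s$ the amount $\mathbf g_t^\top\mathbf o_{s,t}$, less a refund of $\kappa_tU_{s,t-1}$ (relative costs) or $\kappa_t$ (dollar costs)
> 4. Update each account by (1), using its net charge as the bill
>
> **end for**

**Theorem 1.** *Suppose Assumption 1 holds, with relative or dollar costs, and the feedback is two fills or marginal prices. Let $V_T$ be the wealth earned by a sequence $\mathbf y_t\in\mathcal X$ that satisfies $\|\mathbf y_t-\mathbf x_{s,t}\|\le1/(12R^2T)$ for some expert $s$ and all $t$. Then* UP-MP *earns $W_T\ge V_T/(2N)$.*

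*Proof Sketch.* The net charges average to the true bill, so the fund's wealth is the average of the accounts. By convexity, an account pays essentially no more for an order than it would pay on its own. Wealth satisfies a second-order recursion, since each order depends on the previous holdings. We prove a comparison principle for this recursion in Section 6. □

For $\rho\le1$, the set $\mathcal X$ has a $\rho$-net of size at most $(3/\rho)^n$. Using such a net as the set of experts gives the following.

**Corollary 1.1.** *Under the conditions of Theorem 1,* UP-MP *has $\mathrm{Reg}(T)\le n\log(36R^2T)+\log2$.*

## 4 A Curse of Dimensionality for One Fill

We now show that average prices cannot replace marginal prices. Let $\gamma=\min\{C/2,\ (R-1)/3,\ 1/100\}$.

**Theorem 2.** *Let $n\ge16$. For every $T$ and every randomized algorithm with one-fill feedback, there is a market with separable relative costs that satisfies Assumption 1 and on which*

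$$\mathbb E[\mathrm{Reg}(T)]\ \ge\ \Omega\!\left(\frac{\gamma^{10}\,T^{1-8/(n-7)}}{n^{10}\log^5(nT)}\right)-O(1).$$

*This holds even if all returns are announced in advance.*

**Corollary 2.1.** *Fix $C$ and $R$. No algorithm with one-fill feedback has regret $\mathrm{poly}(n)\,T^{1-a}$ for a constant $a>0$. For all $T\le2^n$, the minimax regret is at least $\Omega(\gamma^{10}T/n^{15})-O(1)$.*

### 4.1 A Market in Which Only Perturbations Matter

An algorithm can often beat a costly benchmark simply by trading less. We first build a market that removes this option. Write $G_t=W_t/W_{t-1}$ and $\hat{\mathbf x}_t=\mathbf r_t\otimes\mathbf x_t/G_t$, with $\hat{\mathbf x}_0=\mathbf 0$. Then $\mathbf v_t=\mathbf x_t-\hat{\mathbf x}_{t-1}$.

Let $k=\lfloor n/2\rfloor-1$, $m=2k+2$ and $\kappa=\gamma^2/100$. Arrange $m$ assets in pairs $(i,1),(i,2)$ for $0\le i\le k$. Asset $(i,1)$ is *low* in odd rounds and *high* in even rounds, and asset $(i,2)$ does the reverse. A low asset has slope $g_{t,j}=\gamma$ and return $r_+$. A high asset has slope $g_{t,j}=-\gamma'$ and return $r_-$. Here

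$$r_+=\frac{(1+\kappa)(1+\gamma)}{1+\kappa-\gamma'},\qquad r_-=\frac{(1+\kappa)(1-\gamma')}{1+\kappa+\gamma},$$

and $\gamma'\in[\gamma/2,\gamma]$ solves $\gamma r_-=\gamma'r_+$. A solution exists by the intermediate value theorem. If $n$ is odd, the remaining asset has return $1$, slope $0$ and no cost.

Both returns lie in $[1/(1+3\gamma),\,1+3\gamma]$. We also have $r_+/(1+\kappa)\ge1+\gamma$ and

$$b:=1-r_-/(1+\kappa)\in[\gamma,3\gamma].$$

The cost of a paired asset is

$$c_{t,j}(u)=\max\{0,\ g_{t,j}u-\kappa/m+\phi_{t,j}(u)\}. \tag{3}$$

We call the perturbation $\phi_{t,j}$ *admissible* if it is convex, $\gamma$-Lipschitz, and at most $\kappa/m$ in absolute value on $[-1,1]$. Assumption 1 holds whenever all perturbations are admissible. For any strategy, define the *excess cost* and the *shadow value* by

$$e_t=c_t(\mathbf v_t)-\mathbf g_t^\top\mathbf v_t+\kappa,\qquad Y_t=1+\kappa+\mathbf g_t^\top\hat{\mathbf x}_{t-1}.$$

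**Lemma 1.** *With admissible perturbations, every strategy has $e_t\ge\sum_j\phi_{t,j}(v_{t,j})$, $|e_t|\le1/10$ and $|Y_t-1|\le1/50$. Moreover,*

$$\log W_T=T\log(1+\kappa)+\sum_{t=1}^T\log(1-e_t/Y_t)+O(1).$$

Call a portfolio *balanced* if, for each $i$, it puts the same weight $z_i\ge1/(8k)$ on both assets of pair $i$.

**Lemma 2.** *With admissible perturbations, a balanced constant portfolio has $Y_t=1+\kappa$ and $G_t=1+\kappa-e_t$ for all $t$. For $t\ge2$ it has $e_t=\sum_j\phi_{t,j}(v_{t,j})$.*

### 4.2 Hiding a Portfolio in the Costs

Draw $\mathbf q$ uniformly from $[1,2]^k$ and let $\mathbf p=\mathbf q/\|\mathbf q\|_2$. The *hidden portfolio* is the balanced portfolio with $z_0=1/4$ and $z_i=p_i/(4\sqrt k)$ for $i\in[k]$. For a small absolute constant $c_0\le1$, set

$$\ell=\sqrt{6\log(nT)},\qquad\delta=\frac{T^{-1/(k-2)}}{10^5k\ell},\qquad\eta=\frac{\kappa}{36m\ell},$$

$$\beta=\frac{b(1-b)\eta^2}{64k(1+\kappa)^2},\qquad\epsilon=\frac{c_0\beta\delta^2}{\ell^2},\qquad\mu=\beta\epsilon,\qquad\sigma=\frac\mu\eta.$$

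Let $\alpha\in(0,1)$ solve $\alpha r_++(1-\alpha)r_-=1+\kappa$.

Divide time into cycles of four rounds. For each complete cycle, independently draw standard Gaussian vectors $\boldsymbol\xi,\boldsymbol\chi\in\mathbb R^k$, a uniform index $I\in[k]$, and a uniform sign $S$. Put

$$\zeta_i=\chi_i-\frac1k\sum_{i'}\chi_{i'},\qquad w^*=S\,p_I\,\boldsymbol\xi^\top\mathbf p,\qquad\psi=w^*/\delta\bmod2\pi.$$

For $|w|\le3\ell$, define

$$H(w)=(w-S\xi_I)^2-(1-1/k)-\delta^2\cos(w/\delta-\psi), \tag{4}$$

and extend $H$ beyond this interval by its tangent lines. The only nonzero perturbations are the following.

| Round of the cycle | Asset | $\phi(u)$ |
|---|---|---|
| 1 | $(i,1)$ for $i\in[k]$ | $\epsilon\xi_iu+\eta\zeta_i$ |
| 2 | $(I,1)$ | $S\eta\alpha u$ |
| 2 | $(I,2)$ | $S\eta(1-\alpha)u$ |
| 3 | $(0,1)$ | $\mu H\big((u-b/4)/\sigma\big)$ |

*Proof Sketch of Theorem 2.* The masks $\zeta_i$ sum to zero and are much larger than the terms in $\boldsymbol\xi$. The bills of round 1 therefore reveal essentially one linear function of $\boldsymbol\xi$, chosen by the investor. Round 2 reveals $I$ and $S$. Round 3 treats the investor's order as a guess at $S\xi_I$ and charges the squared error. Whichever linear function was chosen, the expected squared error is at least about $1-1/k$.

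The hidden portfolio attains this value merely by rebalancing. Its first excess cost is proportional to $\boldsymbol\xi^\top\mathbf p$. Paying it shifts the orders in pair $I$ in proportion to $p_I\boldsymbol\xi^\top\mathbf p$. The second bill then shifts the order in asset $(0,1)$ in proportion to $w^*$, and $w^*$ is exactly the conditional mean of $S\xi_I$ given $\boldsymbol\xi^\top\mathbf p$, $I$ and $S$.

The cosine gives this particular guess a further discount $\mu\delta^2$ while keeping the cost convex. Its phase looks uniform unless the investor's first order nearly determines $\mathbf p$. An uninformed order does so with probability roughly $\delta^{k-2}$, so $T$ rounds are too few. The regret per cycle is of order $\mu\delta^2$, which scales as $\delta^4$. The full proof is in Section 7. □

## 5 The Minimax Rate for One Fill

### 5.1 An Upper Bound by Discretization

**Theorem 3.** *Under Assumption 1 with relative costs, there is an algorithm that observes only returns and its total bill, and has expected regret $O\big(R^2\,T^{1-1/(n+3)}\sqrt{\log T}\big)$.*

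*Proof Sketch.* A constant portfolio forgets its starting position at a geometric rate. We can therefore run a finite-armed bandit algorithm on a net of $\mathcal X$, holding each arm for a block of rounds. Details are in Section 8. □

For fixed $n\ge16$, Theorems 2 and 3 place the optimal exponent between $1-8/(n-7)$ and $1-1/(n+3)$.

### 5.2 The Role of Compounding

Suppose that investors rebalance to fixed dollar amounts $\mathbf x$ and that regret is measured in dollars. The benchmark's order $\mathbf x-\mathbf r_{t-1}\otimes\mathbf x$ is then linear in $\mathbf x$ and does not depend on earlier bills. Its loss is convex in $\mathbf x$, so running the algorithm of Bubeck et al. [2017] in blocks gives regret $\tilde O(\mathrm{poly}(n)T^{2/3})$ from the total bill. Theorem 2 shows that this guarantee has no analogue for portfolios that reinvest.

Our lower bound is asymptotic, and its constants are far from practical scales. It is proved for relative costs settled in cash. Other settlement rules and the exact constant in the exponent remain open.

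## References

Alekh Agarwal, Ofer Dekel, and Lin Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*, 2010.

Robert Almgren, Chee Thum, Emmanuel Hauptmann, and Hong Li. Direct estimation of equity market impact. *Risk*, 18, 2005.

Raman Arora, Ofer Dekel, and Ambuj Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*, 2012.

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

Avrim Blum and Adam Kalai. Universal portfolios with and without transaction costs. In *COLT*, 1997.

Stephen Boyd, Enzo Busseti, Steven Diamond, Ronald Kahn, Kwangmoo Koh, Peter Nystrup, and Jan Speth. Multi-period trading via convex optimization. *Foundations and Trends in Optimization*, 3(1), 2017.

William Brown and Yikai Zhang. Online portfolio selection with adversarial transaction costs. Manuscript.

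Joan Bruna, Oded Regev, Min Jae Song, and Yi Tang. Continuous LWE. In *STOC*, 2021.

Sébastien Bubeck and Nicolò Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1), 2012.

Sébastien Bubeck, Yin Tat Lee, and Ronen Eldan. Kernel-based methods for bandit convex optimization. In *STOC*, 2017.

Thomas Cover. Universal portfolios. *Mathematical Finance*, 1(1), 1991.

Ofer Dekel, Jian Ding, Tomer Koren, and Yuval Peres. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014.

Shinji Ito, Daisuke Hatano, Hanna Sumita, Akihiro Yabe, Takuro Fukunaga, Naonori Kakimura, and Ken-ichi Kawarabayashi. Regret bounds for online portfolio selection with a cardinality constraint. In *NeurIPS*, 2018.

Elyès Jouini and Hédi Kallal. Martingales and arbitrage in securities markets with transaction costs. *Journal of Economic Theory*, 66(1), 1995.

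Robert Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. In *NeurIPS*, 2004.

Davide Maran and Marcello Restelli. Online market making and the value of observing the order book. arXiv:2605.19584, 2026.

Hervé Moulin and Scott Shenker. Serial cost sharing. *Econometrica*, 60(5), 1992.

Eyal Neuman and Yufei Zhang. Statistical learning with sublinear regret of propagator models. arXiv:2301.05157, 2023.

Ohad Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*, 2013.

Min Jae Song, Ilias Zadik, and Joan Bruna. On the cryptographic hardness of learning single periodic neurons. In *NeurIPS*, 2021.

## 6 Proofs for Section 3

### 6.1 Proof of Theorem 1

**Prices.** Under either kind of feedback, $\|\mathbf g_t\|_\infty\le C$, $\kappa_t\ge0$, and

$$c_t(\mathbf v)\ge\mathbf g_t^\top\mathbf v-\kappa_t-4C\lambda\|\mathbf v\|\qquad\text{for all }\mathbf v. \tag{5}$$

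For a subgradient, this is immediate from convexity and $c_t(\mathbf 0)=0$.

For two fills, consider the line through the two observed points of $c_{t,j}$. Outside the interval between them it lies below $c_{t,j}$. In particular it is nonpositive at $0$, which gives $\kappa_t\ge0$. At a point $u$ inside the interval, it exceeds $c_{t,j}(u)$ by at most $2C\lambda|v_{t,j}|\le4C\lambda|u|$. If $v_{t,j}=0$, the zero line lies below $c_{t,j}$. Summing over $j$ gives (5).

**A comparison principle.** Fix an account $s$ and write $\Gamma_t=\Gamma_t(\mathbf x_{s,t})$. With $U_{-1}=0$ and $b_1=0$, its wealth satisfies

$$U_t=a_tU_{t-1}+b_tU_{t-2}+f_t,\qquad b_t=\mathbf g_t^\top(\mathbf r_{t-1}\otimes\mathbf x_{s,t-1}).$$

For relative costs, $a_t=\Gamma_t-\mathbf g_t^\top\mathbf x_{s,t}+\kappa_t$ and $f_t=0$. For dollar costs, the term $\kappa_t$ moves from $a_t$ to $f_t$. Since $C\le\Gamma_t/12$, we have $a_t\ge\frac{11}{12}\Gamma_t$ and $|b_t|\le\frac1{12}\Gamma_t\Gamma_{t-1}$.

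Suppose that $D_{-1}=0$, $D_0\ge0$, and $D_t\ge a_tD_{t-1}+b_tD_{t-2}$ for $t\ge1$. We claim that

$$D_t\ge\tfrac12\Gamma_tD_{t-1}\ge0. \tag{6}$$

This is clear for $t=1$. For $t\ge2$, the claim at $t-1$ gives $|b_t|D_{t-2}\le\frac16\Gamma_tD_{t-1}$, and the claim at $t$ follows.

Applying (6) to $U$ shows that every account stays positive. The net charges average to $B_t$, so $W_t=\frac1N\sum_sU_{s,t}$ by induction. The fund's portfolio is thus a convex combination of the $\mathbf x_{s,t}$, and it is feasible.

**The benchmark.** Let $\tau=1/(2T)=12\lambda$ and $\rho=1/(12R^2T)$. Define $\Gamma'_t,a'_t,b'_t$ as above with $\mathbf y$ in place of $\mathbf x_s$, and let $V_t$ be the wealth of $\mathbf y$, with $V_{-1}=0$. By (2) and (5),

$$V_t\le(a'_t+C\tau)V_{t-1}+b'_tV_{t-2}+f_t.$$

Set $D_t=U_t-(1-\tau)^tV_t$. Since $f_t\ge0$, the hypothesis of (6) holds provided that

$$\big[a_t-(1-\tau)(a'_t+C\tau)\big]V_{t-1}+\Big[\frac{b_t}{1-\tau}-(1-\tau)b'_t\Big]V_{t-2}\ge0. \tag{7}$$

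As $|a_t-a'_t|\le2R\rho$, the first bracket is at least $\frac56\tau\Gamma'_t-2R\rho$. The second bracket has absolute value at most $2|b_t-b'_t|+3\tau|b'_t|$. By (2),

$$|b'_t|V_{t-2}\le\tfrac43CV_{t-1}\le\tfrac19\Gamma'_tV_{t-1},\qquad|b_t-b'_t|V_{t-2}\le CR\rho\cdot\tfrac43RV_{t-1}\le\tfrac19R\rho V_{t-1}.$$

The left side of (7) is therefore at least $(\tau/(2R)-3R\rho)V_{t-1}=0$. Hence $D_T\ge0$, and

$$W_T\ge U_T/N\ge(1-\tau)^TV_T/N\ge V_T/(2N).\qquad\square$$

## 7 Proofs for Section 4

### 7.1 Proof of Lemma 1

The lower bound on $e_t$ follows by summing (3). The bounds on $|e_t|$ and $|Y_t-1|$ follow from (2), since $c_t$ is $2\gamma$-Lipschitz and $\|\mathbf g_t\|_\infty\le\gamma\le1/100$.

The returns satisfy $(1+\kappa+g_{t+1,j})r_{t,j}=(1+\kappa)(1+g_{t,j})$ for every asset $j$. Hence

$$\begin{aligned}G_tY_{t+1}&=(1+\kappa)\big(1-\|\mathbf x_t\|-c_t(\mathbf v_t)\big)+\sum_j(1+\kappa+g_{t+1,j})r_{t,j}x_{t,j}\\&=(1+\kappa)\big(1+\mathbf g_t^\top\mathbf x_t-c_t(\mathbf v_t)\big)=(1+\kappa)(Y_t-e_t).\end{aligned}\tag{8}$$

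Taking logarithms and telescoping proves the lemma. □

### 7.2 Proof of Lemma 2

For $t\ge2$, pair $i$ contributes $z_i(\gamma r_--\gamma'r_+)/G_{t-1}=0$ to $\mathbf g_t^\top\hat{\mathbf x}_{t-1}$. Also $\hat{\mathbf x}_0=\mathbf 0$. Thus $Y_t=1+\kappa$ for all $t$, and (8) gives $G_t=1+\kappa-e_t$.

In the first round, the portfolio buys at most $1/2$ in high assets. By (3), $|e_1|\le\kappa+\gamma/2\le0.6\gamma$.

Now suppose $|e_{t-1}|\le0.6\gamma$. In round $t$, the portfolio buys $z_i(1-r_-/G_{t-1})\ge\gamma z_i/3$ of the low asset in pair $i$. It sells $z_i(r_+/G_{t-1}-1)\ge\gamma z_i/3$ of the high asset. Both amounts are at most $1$. For every paired asset, therefore,

$$g_{t,j}v_{t,j}\ge\gamma^2/(48k)\ge2\kappa/m.$$

The maximum in (3) is then attained by its second argument. So $e_t=\sum_j\phi_{t,j}(v_{t,j})$ and $|e_t|\le\kappa$, which continues the induction. □

### 7.3 Proof of Theorem 2

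Let $\mathcal E$ be the event that $|\xi_i|,|\chi_i|\le\ell$ for every coordinate in every cycle. Then

$$\Pr[\mathcal E^c]\le kTe^{-\ell^2/2}\le T^{-2}.$$

Our parameters satisfy

$$18\mu\ell^2\le\epsilon\le\eta,\qquad\epsilon^2\ell^2=c_0\mu\delta^2,\qquad\nu:=9\epsilon^2/\eta^2\le\delta^2/100. \tag{9}$$

On $\mathcal E$, throughout $[-3\ell,3\ell]$ we have $H''\ge1$, $|H'|\le9\ell$ and $|H|\le18\ell^2$. Also $H'(-3\ell)<0<H'(3\ell)$. Every perturbation is therefore convex, $9\eta\ell$-Lipschitz, and bounded by $36\eta\ell=\kappa/m$ on $[-1,1]$. So all perturbations are admissible on $\mathcal E$.

By Lemma 1, it suffices to compare the sums of $\log(1-e_t/Y_t)$ for the algorithm and the hidden portfolio. The first cycle and any incomplete last cycle contribute $O(1)$. Fix any other cycle and number its rounds $1,\dots,4$.

**Step 1: The hidden portfolio.** We work on $\mathcal E$ and apply Lemma 2. The round before the cycle has zero excess cost. Thus the order for asset $(i,1)$ in round 1 is $bz_i$. Since the masks sum to zero,

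$$e_1=e^*:=\frac{\epsilon b\,\boldsymbol\xi^\top\mathbf p}{4\sqrt k},\qquad|e^*|\le\epsilon\ell.$$

In round 2, the orders in pair $I$ are $z_I(1-r_+/G_1)$ and $z_I(1-r_-/G_1)$. By the choice of $\alpha$,

$$e_2=S\eta z_I\Big(1-\frac{1+\kappa}{G_1}\Big)=-\frac{S\eta z_Ie^*}{G_1}.$$

In round 3, the order for asset $(0,1)$ is

$$\frac14\Big(1-\frac{r_-}{G_2}\Big)=\frac b4-\frac{(1-b)e_2}{4G_2}=\frac b4+\sigma w^*\frac{(1+\kappa)^2}{G_1G_2}.$$

Since $p_I\le2/\sqrt k$, we have $|w^*|\le2\ell$. The argument of $H$ is therefore $w^*+O(\epsilon\ell^2)$, and it lies in $[-3\ell,3\ell]$. By (9), $|e_3|\le\epsilon$ and $e_3=\mu H(w^*)+O(\epsilon^2\ell^2)$. The cosine in $H(w^*)$ equals $1$. Finally, $e_4=0$.

Using $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, the hidden portfolio's sum over the cycle is at least $P-O(\epsilon^2\ell^2)$, where

$$P=-\frac1{1+\kappa}\Big[e^*-\frac{S\eta z_Ie^*}{1+\kappa}+\mu\big((w^*-S\xi_I)^2-(1-1/k)-\delta^2\big)\Big].$$

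This formula defines $P$ outside $\mathcal E$ as well. Its first two terms have mean zero. Given $\mathbf p$ and $I$, the mean of $(w^*-S\xi_I)^2$ is $1-p_I^2$, whose average over $I$ is $1-1/k$. Hence

$$\mathbb E[P]=\mu\delta^2/(1+\kappa). \tag{10}$$

**Step 2: The algorithm.** From now on, $e_t,Y_t,G_t$ and $\mathbf v_t$ refer to the algorithm. We again work on $\mathcal E$. Let $\mathbf u\in\mathbb R^k$ be its round-1 orders for the assets $(i,1)$, $i\in[k]$. Let $w$ be $(v_{3,(0,1)}-b/4)/\sigma$, clipped to $[-3\ell,3\ell]$. Clipping can only decrease $H$, so Lemma 1 gives

$$e_1\ge\epsilon\,\boldsymbol\xi^\top\mathbf u,\qquad e_2\ge S\eta\bar v_I,\qquad e_3\ge\mu H(w),\qquad e_4\ge0,$$

where $\bar v_i=\alpha v_{2,(i,1)}+(1-\alpha)v_{2,(i,2)}$.

The shadow value $Y_3=1+\kappa+\mathbf g_3^\top(\mathbf r_2\otimes\mathbf x_2)/G_2$ depends on the bill of round 2. We remove this dependence. Let $Y^\circ$ be the same expression with $G_2$ replaced by

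$$G_2+e_2=\Gamma_2(\mathbf x_2)-\mathbf g_2^\top\mathbf v_2+\kappa.$$

Then $Y^\circ$ is determined before that bill arrives. Both denominators are at least $0.7$, and the numerator is at most $2\gamma$ in absolute value. So $Y^\circ\in[1/2,2]$ and $|1/Y_3-1/Y^\circ|\le|e_2|$. Since $\mu|H(w)|\le\epsilon$,

$$-\frac{\mu H(w)}{Y_3}\le-\frac{\mu H(w)}{Y^\circ}+\epsilon|e_2|\le-\frac{\mu H(w)}{Y^\circ}+\frac{e_2^2}4+\epsilon^2.$$

The bounds in Lemma 1 imply $\log(1-e_t/Y_t)\le-e_t/Y_t-e_t^2/4$, which absorbs the term $e_2^2/4$. The algorithm's sum over the cycle is therefore at most $-Q+\epsilon^2$, where

$$Q=\frac{\epsilon\,\boldsymbol\xi^\top\mathbf u}{Y_1}+\frac{S\eta\bar v_I}{Y_2}+\frac{\mu H(w)}{Y^\circ}.$$

**Step 3: What the algorithm learns.** In every cycle, give the algorithm the following reports:

- after round 1, the number $\boldsymbol\xi^\top\mathbf u$ and the vector $\epsilon\,\mathbf u\otimes\boldsymbol\xi+\eta\boldsymbol\chi$;
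- after round 2, the pair $(I,S)$;
- after round 3, the number $\xi_I$ and then the phase $\psi$.

These determine all of its bills. In round 1, for example, the report determines $\sum_i\chi_i$ and hence each $\epsilon\xi_iu_i+\eta\zeta_i$.

We extend the run outside $\mathcal E$ by computing bills from the reports. If a computed cost ever exceeds $3C$, we stop the algorithm. From then on, we set all orders and $w$ to $0$, and all shadow values to $1$. This never happens on $\mathcal E$. In the extended run, $Q$ is always defined, with $\|\mathbf v_t\|\le3$, $|w|\le3\ell$ and shadow values in $[1/2,2]$. We now compute expectations without conditioning on $\mathcal E$.

Condition on $\mathbf p$, the earlier cycles and the algorithm's random seed. Given the vector in the first report, $\boldsymbol\xi$ is Gaussian with covariance

$$\Sigma=\operatorname{diag}\big((1+\epsilon^2u_i^2/\eta^2)^{-1}\big)\succeq(1-\nu)\,\mathrm{Id}.$$

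Condition further on the projection of $\boldsymbol\xi$ to a subspace $L$. Then $\mathbf a^\top\boldsymbol\xi$ is Gaussian, with variance

$$\min_{\mathbf y\in L}(\mathbf a-\mathbf y)^\top\Sigma(\mathbf a-\mathbf y)\ \ge\ (1-\nu)\operatorname{dist}(\mathbf a,L)^2. \tag{11}$$

The first two terms of $Q$ have mean zero, because $\boldsymbol\xi$ and $S$ are independent of the respective orders and shadow values.

For the third term, condition also on the whole first report. This fixes $Y^\circ$ and leaves $(I,S)$ uniform and independent of $\boldsymbol\xi$. Given $(I,S)$, the value $w$ is fixed too. By (11) with $L=\operatorname{span}(\mathbf u)$, the conditional mean of $(w-S\xi_I)^2$ is at least

$$\frac{1-\nu}k\sum_{i=1}^k\operatorname{dist}(\mathbf 1_i,L)^2\ \ge\ (1-\nu)(1-1/k).$$

Consequently,

$$\mathbb E[Q]\ge-2\mu\nu-\mu\delta^2\,\mathbb E\big[\cos(w/\delta-\psi)/Y^\circ\big]. \tag{12}$$

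**Step 4: The phase is hidden.** Let $\mathbb P_{\mathbf p}$ be the joint law of the seed and all reports, given $\mathbf p$. Let $\mathbb P_0$ be their law when each phase is replaced by a fresh uniform angle. This law does not depend on $\mathbf p$. Given the preceding reports, every report other than a phase has the same conditional distribution under both laws. Coupling the reports one at a time gives

$$\mathrm{TV}(\mathbb P_{\mathbf p},\mathbb P_0)\le\sum_{\text{cycles}}\mathbb E_0\Big[\mathrm{TV}\big(\mathbb P_{\mathbf p}(\psi\in\cdot\mid\text{seed, earlier reports}),\ \mathrm{Unif}\big)\Big]. \tag{13}$$

In a given cycle, put $L=\operatorname{span}(\mathbf u,\mathbf 1_I)$. By (11) and $p_I^2\ge1/(4k)$, the conditional law of $w^*/\delta$ is Gaussian with variance

$$s^2\ge\operatorname{dist}(\mathbf p,L)^2/(8k\delta^2).$$

Its reduction modulo $2\pi$ has Fourier coefficients of modulus $e^{-j^2s^2/2}$. Its total variation distance from uniform is thus at most $\sum_{j\ge1}e^{-j^2s^2/2}$. If $\operatorname{dist}(\mathbf p,L)\ge3\sqrt k\,\ell\delta$, then $s\ge\ell$ and this sum is at most $2(nT)^{-3}$.

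Otherwise, $\operatorname{dist}(\mathbf q,L)\le6k\ell\delta$, since $\|\mathbf q\|_2\le2\sqrt k$. Under $\mathbb P_0$, the subspace $L$ is independent of $\mathbf q$, and we may enlarge it to a plane. Such points $\mathbf q$ lie in the product of a disc of radius $2\sqrt k$ and a $(k-2)$-dimensional cube of side $12k\ell\delta$. As $\mathbf q$ has density at most $1$, their probability is at most

$$4\pi k\,(12k\ell\delta)^{k-2}=\frac{4\pi k\,(12\cdot10^{-5})^{k-2}}T\le\frac1{100T}.$$

Averaging (13) over $\mathbf p$ now gives $\mathbb E_{\mathbf p}\mathrm{TV}(\mathbb P_{\mathbf p},\mathbb P_0)\le1/20$.

The variable $\cos(w/\delta-\psi)/Y^\circ$ is a function of the seed and the reports. It is bounded by $2$ in absolute value and has mean zero under $\mathbb P_0$. Its true mean is therefore at most $1/5$. By (9), (10) and (12),

$$\mathbb E[P+Q]\ge\Big(\frac1{1+\kappa}-\frac1{50}-\frac15\Big)\mu\delta^2\ge\frac34\mu\delta^2.$$

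**Step 5: Conclusion.** On $\mathcal E$, Steps 1 and 2 give

$$\mathrm{Reg}(T)\ge\sum_{\text{cycles}}\big(P+Q-O(\epsilon^2\ell^2)\big)-O(1),$$

where the sum omits the first cycle. By (9), a small enough $c_0$ makes each error term at most $\mu\delta^2/4$.

Each $P+Q$ has second moment $O(1)$. By Cauchy–Schwarz, the event $\mathcal E^c$ contributes only $O(T\sqrt{\Pr[\mathcal E^c]})=O(1)$ to the expectation of the sum. Thus

$$\mathbb E[\mathrm{Reg}(T)\mid\mathcal E]\ge T\mu\delta^2/8-O(1).$$

The market is drawn independently of the algorithm's seed. So some fixed market in $\mathcal E$ satisfies the same bound in expectation over the seed. Finally,

$$\mu\delta^2=\frac{c_0\beta^2\delta^4}{\ell^2}=\Omega\Big(\frac{\gamma^{10}\,T^{-4/(k-2)}}{k^{10}\ell^{10}}\Big),$$

and $k-2\ge(n-7)/2$. This proves the theorem. □

### 7.4 Proof of Corollary 2.1

For the first claim, fix $n\ge16$ with $8/(n-7)<a$ and let $T\to\infty$. For the second, $T\le2^n$ implies $T^{8/(n-7)}=O(1)$ and $\log(nT)=O(n)$. □

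## 8 Proofs for Section 5

### 8.1 Proof of Theorem 3

We use the following guarantee for Exp3.

**Proposition 1** (Auer et al. [2002]; see Bubeck and Cesa-Bianchi [2012, Theorem 3.1]). *Consider $J$ rounds with $N$ arms and rewards in $[0,1]$ that may depend on the learner's earlier choices. The expected total reward of any fixed arm exceeds that of Exp3 by at most $\sqrt{2JN\log N}$.*

Let $\Lambda=\log(2R)$, so that $|\log G_t|\le\Lambda$ by (2). Consider two investors who choose $\mathbf x$ and $\mathbf x'$, respectively, in both rounds $t-1$ and $t$. Put $\Delta_t=|\log G_t-\log G'_t|$. By (2),

$$\|\hat{\mathbf x}_{t-1}-\hat{\mathbf x}'_{t-1}\|\le\tfrac43\big(R^2\|\mathbf x-\mathbf x'\|+\Delta_{t-1}\big).$$

We have $G_t=\Gamma_t(\mathbf x)-c_t(\mathbf x-\hat{\mathbf x}_{t-1})\ge3/(4R)$, and likewise for $G'_t$. It follows that

$$\Delta_t\le3R^2\|\mathbf x-\mathbf x'\|+\Delta_{t-1}/6.$$

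This has two consequences. The log-wealths of two constant portfolios differ by $O(\Lambda+R^2T\|\mathbf x-\mathbf x'\|)$. Also, holding $\mathbf x$ for a block of rounds, from any reachable state, earns within $O(\Lambda)$ of the log-growth of the constant portfolio $\mathbf x$ over that block.

Let $\theta=T^{-1/(n+3)}$. If $\theta>1/3$, the trivial bound $2\Lambda T$ suffices. Otherwise, take a $3\theta$-net of $\mathcal X$ with $N\le\theta^{-n}$ points. Run Exp3 on this net in blocks of $\lceil1/\theta\rceil$ rounds, using each block's rescaled log-growth as the reward. There are $O(\theta T)$ blocks, so the expected regret is

$$O\Big(R^2\theta T+\Lambda\theta T+\frac\Lambda\theta\sqrt{\theta T\cdot\theta^{-n}\log T}\Big)=O\big(R^2\theta T\sqrt{\log T}\big).\qquad\square$$
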